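# Limits of Semidefinite Hierarchies for the Completely Positive Lifting of Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prakhya and Yurtsever rewrote the training problem of a deep linear network as an exact program over a generalized completely positive cone. We ask how much of this exactness survives semidefinite relaxation. For a standard sum-of-squares hierarchy that converges to the cone, none of it does: if the bottleneck width is at least three, every level returns the ordinary least-squares value on every data set. For the moment hierarchy of the same formulation, the answer depends on the *second* smallest singular value of the input matrix. At width two or more, the hierarchy converges if this singular value is positive, and otherwise returns the least-squares value at every level. For a fixed accuracy and a fixed architecture with a sufficiently narrow bottleneck, the worst-case degree is $\Theta(\kappa)$, where $\kappa$ is the ratio of the largest to the second smallest singular value. At width one, degree three is always exact.

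## 1 Introduction

Given inputs $X\in\mathbb R^{d_0\times n}$ and targets $Y\in\mathbb R^{d_N\times n}$, a linear network with layers $W_i\in\mathbb R^{d_i\times d_{i-1}}$ is trained by solving
$$
\mathrm{OPT}:=\min_{W_1,\dots,W_N}\ \|W_N\cdots W_1X-Y\|_F^2 .
$$
We omit the customary factor $1/(2n)$. The hidden layers matter only through the bottleneck width $r:=\min_{0\le i\le N}d_i$. Let $M_{\rm ls}:=YX^+$ be the least-squares predictor, let $\mathrm{LS}$ be its loss, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M_{\rm ls}X$. Reduced-rank regression (Izenman, 1975) gives
$$
\mathrm{OPT}=\mathrm{LS}+\sum_{i>r}\sigma_i^2. \tag{1}
$$

Building on Bai et al. (2016), Prakhya and Yurtsever (2026) expressed $\mathrm{OPT}$ as the value of a completely positive program. They suggest that tractable relaxations of such programs could be useful for variants that have no closed form. This raises a question about the original problem: at what level does a relaxation of their program detect the bottleneck, that is, recover the second term in (1)?

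We study two hierarchies. The *conic hierarchy* replaces the cone by outer approximations that converge to it. For $r\ge3$ it never detects the bottleneck. The *moment hierarchy* applies the same positivity tests to the underlying complementarity problem. We find its limit for every architecture and data set, and prove degree bounds that match in their dependence on the conditioning of $X$. For $r\ge 2$, one degenerate input direction costs nothing, while two make the hierarchy collapse to least squares.

### 1.1 Related Work

Sum-of-squares approximations of copositive cones were introduced by Parrilo (2000). They were extended to semialgebraic cones by Zuluaga et al. (2006) and, by a different construction, to symmetric cones by Nishijima and Nakata (2024). Our conic hierarchy follows Zuluaga et al., strengthened by Kronecker product constraints (Anstreicher, 2017). Our moment hierarchy is that of Lasserre (2001), with the same strengthening.

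Completely positive cones over symmetric cones of rank at least five are not spectrahedral shadows (Nishijima, 2026). This does not determine what relaxations achieve on a particular program. Relaxations are known to fail on specially constructed programs. Yıldırım (2020) gives quadratic programs of finite value with unbounded doubly nonnegative relaxations, and Palomba et al. (2025) give copositive programs whose sum-of-squares approximations are infeasible. The failure in Theorem 1 below occurs on every instance with $\mathrm{OPT}>\mathrm{LS}$ and $r\geq3$.

The closest result is Proposition 3 of Cory-Wright and Pauphilet (2026). They show that the first-order lifting of a factorization $M=UV^\top$ is no stronger than dropping the rank constraint, and they obtain useful bounds by introducing a projection matrix, as in Bertsimas et al. (2023). The formulation studied here already has a projection variable, and our results cover all degrees. Kunisky and Yu (2026) study sum-of-squares proofs of rank principles in factorized variables. We know of no earlier analysis of either hierarchy for the present formulation.

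Several of our tools are classical. The closedness and leading-term arguments on unbounded sets are in the spirit of Powers and Scheiderer (2001). Stengle (1996) used approximation theory to bound certificate degrees, and Fang and Fawzi (2021) obtained $O(k^{-2})$ rates on the sphere using polynomial kernels. The last two works concern compact sets and do not apply here directly.

### 1.2 Notation

Put $d:=d_N+d_0$. For a symmetric matrix $W\in\mathbb S^d$, the letter $M$ denotes its upper right $d_N\times d_0$ block, and $f:=\|MX-Y\|_F^2$. The Euclidean and operator norms are written $\|\cdot\|$, the nuclear norm $\|\cdot\|_*$, and block-diagonal sums $\oplus$. Lists of singular values are padded with zeros.

Let $\xi_1\ge\dots\ge\xi_{d_0}\ge0$ be the square roots of the eigenvalues of $XX^\top$. When $\xi_{d_0-1}>0$, define
$$
\kappa:=\xi_1/\xi_{d_0-1}.
$$

## 2 Semidefinite Relaxations of the Lifted Program

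Let $\mathbb K:=\mathbb R_+\times(\mathbb S^d_+)^3$, with elements $z=(t,W,P,S)$, and let $\mathcal{CP}_{\mathbb K}:=\operatorname{conv}\{z\otimes z:z\in\mathbb K\}$. A lifted variable $\mathcal W$ acts linearly on quadratic forms $q$, with $\langle q,z\otimes z\rangle=q(z)$. Theorem 1 of Prakhya and Yurtsever (2026), where $P$ is called $W'$, states that
$$
\mathrm{OPT}=\min\Big\{\big\langle\|MX-tY\|_F^2,\mathcal W\big\rangle:\ \langle t^2,\mathcal W\rangle=1,\ \ \langle q,\mathcal W\rangle=0\ \ (q\in\mathcal E),\ \ \mathcal W\in\mathcal{CP}_{\mathbb K}\Big\}. \tag{2}
$$
Here $\mathcal E$ consists of the forms
$$
t(\operatorname{tr}P-rt),\quad(\operatorname{tr}P)^2-r^2t^2,\quad t(P+S-tI)_{ij},\quad (P_{ij}+S_{ij})^2-\delta_{ij}t^2,\quad t\operatorname{tr}W-\langle W,P\rangle .
$$
Program (2) lifts the minimization of $f$ over
$$
\mathcal F:=\{(W,P):\ W\succeq0,\ \ 0\preceq P\preceq I,\ \ \operatorname{tr}P=r,\ \ W(I-P)=0\}.
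$$
The matrices $W$ that occur in $\mathcal F$ are exactly the positive semidefinite matrices of rank at most $r$.

**Definition 1.** Put $Z:=t\oplus W\oplus P\oplus S$. A symmetric polynomial matrix, possibly a scalar, belongs to $\mathcal Q_k$ if it is a finite sum of terms $G^\top Z^{\otimes j}G$, where $G$ is a polynomial matrix, $j\ge0$, and $j+2\deg G\le k$.

**Definition 2.** For $k\ge2$, let $\mathcal O_k$ consist of all $\mathcal W$ of the form
$$
\langle q,\mathcal W\rangle=\Lambda\big((\operatorname{tr}Z)^{k-2}q\big),
$$
where $\Lambda$ is a linear functional on forms of degree $k$ that is nonnegative on those in $\mathcal Q_k$. Let $\mathrm{CON}_k$ be the infimum in (2) with $\mathcal{CP}_{\mathbb K}$ replaced by $\mathcal O_k$.

This is a semidefinite program. For $k=2$ it requires both the vectorized lifted matrix and its Kronecker blocks to be positive semidefinite.

The cones $\mathcal O_k$ decrease to $\mathcal{CP}_{\mathbb K}$. Indeed, Schmüdgen's (1991) theorem represents a quadratic form $q$ that is positive on the compact set $\mathbb K\cap\{\operatorname{tr}Z=1\}$ as a sum of squares times products of principal minors of $Z$, modulo $\operatorname{tr}Z-1$. A principal minor of order $j$ lies in $\mathcal Q_j$, so homogenizing gives $(\operatorname{tr}Z)^{k-2}q\in\mathcal Q_k$ for some $k$. Such forms $q$ separate the closed cone $\mathcal{CP}_{\mathbb K}$ from every point outside it.

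From now on we substitute $t=1$ and $S=I-P$, keeping the symbols $Z$ and $\mathcal Q_k$.

**Definition 3.** Let $\mathcal I_k$ be the span of the polynomial multiples, of degree at most $k$, of $\operatorname{tr}P-r$ and of the entries of $WS$. For $k\ge2$, let $\mathrm{MOM}_k$ be the infimum of $L(f)$ over linear functionals $L$ on polynomials of degree at most $k$ such that $L(1)=1$, $L\ge0$ on scalars in $\mathcal Q_k$, and $L=0$ on $\mathcal I_k$.

Both sequences are nondecreasing in $k$. They lie in $[\mathrm{LS},\mathrm{OPT}]$, because $f-\mathrm{LS}=\|(M-M_{\rm ls})X\|_F^2$ is a sum of squares.

**Theorem 1 (Collapse of the conic hierarchy).** *If $r\ge3$, then $\mathrm{CON}_k=\mathrm{LS}$ for all data $X,Y$ and all $k\ge2$.*

**Theorem 2 (The moment hierarchy).** *The following hold for all data $X,Y$.*

*(a) If $r\ge2$ and $k\ge2$, then*
$$
\mathrm{MOM}_k\le \mathrm{LS}+150\,k\,\xi_1\,\xi_{d_0-1}\,\|M_{\rm ls}\|_*^2 .
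$$

*(b) If $r\ge2$ and $\xi_{d_0-1}>0$, then for all integers $m\ge2$ and $k\ge10m+2$,*
$$
\mathrm{MOM}_k\ge\mathrm{OPT}-\frac{d_N\,\sigma_1^2+d_0\,\kappa^2\,\sigma_{r+1}^2}{m^2}.
$$

*(c) If $r=1$, then $\mathrm{MOM}_k=\mathrm{OPT}$ for all $k\ge3$.*

**Corollary 1 (Dichotomy).** *If $r=1$ or $\operatorname{rank}X\ge d_0-1$, then $\mathrm{MOM}_k\to\mathrm{OPT}$. Otherwise $\mathrm{MOM}_k=\mathrm{LS}$ for every $k$.*

For example, with $r\ge2$ and $n\le d_0-2$ linearly independent samples, every level returns zero.

**Corollary 2 (Sharp dependence on conditioning).** *Fix an architecture with $2\le r<\min\{d_N,d_0-2\}$, and let $0<\varepsilon<1\le\bar\kappa$. Let $k^\star$ be the least degree at which $\mathrm{OPT}-\mathrm{MOM}_k\le\varepsilon\|Y\|^2$ for all data with $\kappa\le\bar\kappa$. Then*
$$
\frac{1-\varepsilon}{150(r+1)^2}\,\bar\kappa\ \le\ k^\star\ \le\ 10\Big\lceil\bar\kappa\sqrt{d/\varepsilon}\,\Big\rceil+2 .
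$$

*Proof.* The upper bound follows from Theorem 2(b) and $\sigma_1\le\|Y\|$. For the lower bound, take $X=\operatorname{diag}(1,\dots,1,\bar\kappa^{-1},\bar\kappa^{-1})$, and let $Y$ be a partial isometry of rank $r+1$ whose last two columns vanish. Then $M_{\rm ls}=Y$, $\mathrm{LS}=0$ and $\mathrm{OPT}=1$, while Theorem 2(a) gives $\mathrm{MOM}_k\le150(r+1)^2k/\bar\kappa$. ∎

**Remark 1 (Additional equalities).** The functionals produced in the proofs of Theorems 1 and 2(a) annihilate every polynomial of degree at most $k$ that vanishes on $\mathcal F$. Both results therefore persist if the complementarity constraint is rewritten, or if the vanishing of the minors of $W$ of order $r+1$ is imposed.

**Remark 2 (The role of the lifting).** The obstruction belongs to formulation (2), and our proofs exploit the unbounded diagonal blocks of $W$. For comparison, the perspective relaxation (Bertsimas et al., 2023) minimizes $\langle XX^\top,\Theta\rangle-2\langle MX,Y\rangle+\|Y\|_F^2$ subject to
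$$
\begin{bmatrix}\Theta&M^\top\\ M&\Pi\end{bmatrix}\succeq0,\qquad\Pi\preceq I,\qquad\operatorname{tr}\Pi\le r .
$$
It is exact. Pairing the block matrix with $VV^\top$, where $V$ stacks $X$ on $-M_{\rm ls}X$, bounds the objective below by $\|Y\|_F^2-\sum_{i\le r}\sigma_i^2$.

The proofs are organized as follows. Section 2.1 reduces the negative results to statements about polynomial certificates. Sections 2.2 and 2.3 follow a certificate to infinity in two different ways, proving Theorems 1 and 2(a). Section 2.4 constructs the certificates for Theorem 2(b) and proves (c).

Conjugating $W$ and $P$ by an orthogonal matrix preserves $\mathcal F$, $\mathcal Q_k$ and $\mathcal I_k$. After rotating the inputs, we may therefore assume that $XX^\top=\Xi^2$, where $\Xi:=\operatorname{diag}(\xi_1,\dots,\xi_{d_0})$.

### 2.1 Reduction to Certificates

We say that a polynomial *has a certificate of degree $k$* if it agrees on $\mathcal F$ with an element of $\mathcal Q_k$.

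**Lemma 1.** *If $f-\gamma$ has no certificate of degree $k$, then $\mathrm{MOM}_k<\gamma$. If $(\operatorname{tr}Z)^{k-2}(f-\gamma)$ has none, then $\mathrm{CON}_k<\gamma$.*

*Proof.* Work in the finite-dimensional space of restrictions to $\mathcal F$ of polynomials of degree at most $k$. We first show that the image of $\mathcal Q_k$ is closed.

For each $j\le k$, consider the polynomial vectors $g$ with $j+2\deg g\le k$, modulo those for which $Z^{\otimes j}g$ vanishes on $\mathcal F$. Choose representatives $g_{j1},g_{j2},\dots$ of a basis. The restricted cone is the image of a product of positive semidefinite cones under
$$
(\Gamma_j)_j\mapsto\sum_{j,a,b}(\Gamma_j)_{ab}\,g_{ja}^\top Z^{\otimes j}g_{jb}.
$$
Since $Z\succeq0$ on $\mathcal F$, the kernel of this map meets the product cone only at zero. Hence the image is closed.

Let $w$ be $1$ or $(\operatorname{tr}Z)^{k-2}$, according to the case. Separation gives a functional $L$ on the restricted space that is nonnegative on $\mathcal Q_k$ and satisfies $L(wf)<\gamma L(w)$. Both $w$ and $wf$ lie in $\mathcal Q_k$, so $L(w)>0$. Normalize so that $L(w)=1$.

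In the first case, $L$ is feasible in Definition 3. In the second, $\Lambda(p):=L(p(1,W,P,I-P))$ defines a point of $\mathcal O_k$. This point satisfies the equalities in (2), because the forms in $\mathcal E$ vanish on $\mathcal F$. In both cases the objective value is $L(wf)<\gamma$. ∎

### 2.2 Collapse of the Conic Hierarchy

We first treat degree two. We then show that any higher-degree conic certificate yields one of degree two, at the cost of one unit of width.

**Lemma 2.** *Let $2\le r<d$. If $f-\gamma$ has a certificate of degree two, then $\gamma\le\mathrm{LS}$.*

*Proof.* Because $Z$ is block diagonal, the certificate reads
$$
f-\gamma=\sum_i\big(\ell_i(W)+c_i(P)\big)^2+\pi_0(P)+\pi_1(W,P)+\pi_2(W)\quad\text{on }\mathcal F .
$$
Here $\ell_i$ is linear and $c_i$ is affine. Each $\pi_j$ is homogeneous of degree $j$ in $W$, and is nonnegative whenever $W\succeq0$ and $0\preceq P\preceq I$. The set $\mathcal F$ is invariant under positive scaling of $W$, so we may compare degrees in $W$.

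*Degree two.* We have $\|MX\|_F^2=\sum_i\ell_i(W)^2+\pi_2(W)$ for all $W=xx^\top+yy^\top$. By polarization, this holds on all of $\mathbb S^d$. Taking $W\succeq0$ block diagonal shows that each $\ell_i$ depends only on $M$. Every $M$ is the off-diagonal block of some $W\succeq0$, so
$$
\sum_i\ell_i(M)^2\le\|MX\|_F^2\quad\text{for all }M. \tag{3}
$$

*Degree one.* The function
$$
\Phi(M,P):=-2\langle MX,Y\rangle-2\sum_ic_i(P)\ell_i(M)
$$
is nonnegative on $\mathcal F$. Fix unit vectors $u\in\mathbb R^{d_N}$ and $v\in\mathbb R^{d_0}$, and also regard them as orthogonal vectors in $\mathbb R^d$. Let $R_\alpha$ be the rotation by $\alpha$ from $u$ towards $v$.

Suppose that $0\preceq P\preceq I$, $\operatorname{tr}P=r$ and $Pu=u$. Then
$$
\big(|\alpha|^{-1}R_\alpha uu^\top R_\alpha^\top,\ R_\alpha PR_\alpha^\top\big)\in\mathcal F,
$$
and the corresponding $M$ tends to $\pm uv^\top$ as $\alpha\to0^\pm$. Thus $\Phi(uv^\top,P)=0$. The same argument applies if $Pv=v$ instead.

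The affine hull of these matrices $P$ contains $\bar P:=\frac rdI$. To see this, put $\beta:=\frac{r-1}{d-1}\in(0,1)$. The admissible matrices include
$$
P_u:=\beta I+(1-\beta)uu^\top,\qquad P_v:=\beta I+(1-\beta)vv^\top,\qquad P_v+\eta\big((d-1)uu^\top+vv^\top-I\big)
$$
for small $\eta$. The directions of the affine hull therefore include $uu^\top-vv^\top$, and hence $d\,uu^\top-I$. The latter is a nonzero multiple of $P_u-\bar P$.

It follows that $\Phi(uv^\top,\bar P)=0$ for all $u,v$. By linearity, $\Phi(M,\bar P)=0$ for all $M$.

*Degree zero.* At $(0,\bar P)\in\mathcal F$ we get $\|Y\|_F^2-\gamma\ge\sum_ic_i(\bar P)^2$. Together with (3) and $\Phi(\cdot,\bar P)=0$, this gives
$$
f-\gamma\ge\sum_i\big(\ell_i(M)+c_i(\bar P)\big)^2\ge0
$$
for every matrix $M$. Take $M=M_{\rm ls}$. ∎

**Proposition 1.** *Let $r\ge3$. If $(\operatorname{tr}Z)^{k-2}(f-\gamma)$ has a certificate of degree $k$, then $\gamma\le\mathrm{LS}$.*

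*Proof.* Use primes for the problem of width $r-1$ obtained by deleting the first row of $Y$. Let $\mu\in\mathbb R^d$ consist of $d_N$ zeros followed by the first row of $M_{\rm ls}$, and let $e_1$ be the first basis vector. For $(W',P')\in\mathcal F'$ and $\lambda>0$, define
$$
R:=\exp\big((\mu e_1^\top-e_1\mu^\top)/\lambda\big),\qquad W:=R(\lambda\oplus W')R^\top,\qquad P:=R(1\oplus P')R^\top .
$$
Then $(W,P)\in\mathcal F$. As $\lambda\to\infty$,
$$
W=\lambda e_1e_1^\top+e_1\mu^\top+\mu e_1^\top+(0\oplus W')+O(\lambda^{-1}).
$$
The loss separates over rows, and $\operatorname{tr}Z=\lambda+O(1)$. Hence
$$
\lambda^{2-k}(\operatorname{tr}Z)^{k-2}(f-\gamma)\longrightarrow f'+\mathrm{LS}-\mathrm{LS}'-\gamma. \tag{4}
$$

Consider a term $g^\top Z^{\otimes j}g$ of the certificate, and put $\delta:=\deg g$. The matrix $Z$ is conjugate, by $\tilde R:=1\oplus R\oplus R\oplus R$, to $1\oplus\lambda\oplus W'\oplus1\oplus P'\oplus0\oplus S'$. The term therefore splits into nonnegative pieces
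$$
\lambda^p\,h^\top Bh .
$$
Here $B$ is a Kronecker product of $i$ factors from $\{W',P',S'\}$, we have $p+i\le j$, and $h$ is a subvector of $(\tilde R^{\otimes j})^\top g$.

Each entry of $W$ and $P$, and also the constant $1$, has a convergent expansion $\sum_{l\ge0}\lambda^{1-l}a_l(W',P')$ with $\deg a_l\le l$. The entries of $R$ are power series in $\lambda^{-1}$ with constant coefficients. Consequently
$$
h=\sum_{l\ge0}\lambda^{\delta-l}h_l(W',P'),\qquad\deg h_l\le l .
$$

Discard the pieces that vanish identically on $\mathcal F'$. For each remaining piece, let $l$ be the least index for which $Bh_l$ is not identically zero on $\mathcal F'$. At each point of $\mathcal F'$, the piece equals
$$
\lambda^{p+2\delta-2l}\big(h_l^\top Bh_l+O(\lambda^{-1})\big).
$$
The leading coefficient is positive somewhere, and all pieces are nonnegative. So (4) forces $p+2\delta-2l\le k-2$. Only pieces attaining equality contribute to the limit, and these satisfy
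$$
i+2l=i+p+2\delta-k+2\le2 .
$$
Thus the right side of (4) has a certificate of degree two on $\mathcal F'$. Since $2\le r-1<d-1$, Lemma 2 gives $\gamma-\mathrm{LS}+\mathrm{LS}'\le\mathrm{LS}'$. ∎

Proposition 1 and Lemma 1 prove Theorem 1.

### 2.3 Two Weak Input Directions

We use Bernstein's inequality: an entire function $h$ of exponential type at most $\tau$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|h'|\le\tau\sup_{\mathbb R}|h|$ (Boas, 1954, Chapter 11). It extends to vector-valued functions by taking inner products with unit vectors.

**Lemma 3.** *If $h$ is entire of exponential type at most $\tau>0$ and $\|h(s)\|\le A+B|s|$ on $\mathbb R$, with $A,B\geq0$, then $\|h''(0)\|\le5\tau^2A+4\tau B$.*

*Proof.* The function $g(s):=h(s)\sin(\tau s)/(\tau s)$ has type at most $2\tau$ and is bounded on $\mathbb R$ by $A+B/\tau$. Apply Bernstein's inequality twice and use $g''(0)=h''(0)-\tau^2h(0)/3$. ∎

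**Proposition 2.** *Let $r\ge2$, $\xi:=\xi_{d_0-1}$ and $\nu:=\|M_{\rm ls}\|_*$. If $f-\gamma$ has a certificate of degree $k$, then $\gamma\le\mathrm{LS}+150k\xi\xi_1\nu^2$.*

*Proof.* We always have $\gamma\le\mathrm{OPT}\le\|Y\|_F^2\le\mathrm{LS}+\xi_1^2\nu^2$, and $\mathrm{OPT}=\mathrm{LS}$ if $d_0=2$. We may therefore assume $d_0\ge3$, $k\xi\le\xi_1$ and $\gamma\ge\mathrm{LS}$.

Let $X_2$ consist of the last two rows of $X$, and $X_1$ of the others. Then $X_1X_2^\top=0$ and $\|X_2\|=\xi$. Split $M_{\rm ls}=[M_1\ M_2]$ accordingly.

*Step 1: passing to infinity.* For $V\in\mathbb R^{(d_0-2)\times2}$, put
$$
Q(V):=\exp\begin{bmatrix}0&V\\-V^\top&0\end{bmatrix}\begin{bmatrix}0\\I_2\end{bmatrix}=\begin{bmatrix}V\\I_2-\frac12V^\top V\end{bmatrix}+O(\|V\|^3).
$$
This matrix has orthonormal columns, and its upper block has norm at most $\|V\|$. For $U\in\mathbb R^{d_N\times2}$ and $\delta>0$, define
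$$
\Pi:=\begin{bmatrix}\delta^2U\\Q\end{bmatrix}(I_2+\delta^4U^\top U)^{-1}\begin{bmatrix}\delta^2U\\Q\end{bmatrix}^\top,\qquad W:=\delta^{-2}\Pi,\qquad P:=\Pi+\frac{r-2}{d-2}(I-\Pi).
$$
Then $\Pi$ is an orthogonal projector of rank two, $(W,P)\in\mathcal F$, and $M\to UQ^\top$ as $\delta\to0$.

At these points $Z^{1/2}$ is affine in $\Pi$. The certificate therefore writes $f-\gamma$ as the squared norm of a vector that is polynomial in $\delta^{-1}$ and $\Pi$, of degree at most $k$ in $\Pi$. Expand this vector as a Laurent series in $\delta$. Its coefficients are polynomial in $(U,Q)$, of degree at most $2k$ in $Q$.

Since $f$ stays bounded, the coefficients of negative powers vanish at every $(U,Q(V))$. The constant coefficient has squared norm $\|UQ(V)^\top X-Y\|_F^2-\gamma$. This is at most quadratic in $U$, so the constant coefficient has the form $c(V)+\ell(U,V)$ with $\ell$ linear in $U$. Comparing degrees in $U$ gives
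$$
\|c(V)\|^2=\|Y\|_F^2-\gamma,\qquad\langle c(V),\ell(U,V)\rangle=-\langle UQ(V)^\top X,Y\rangle,\qquad\|\ell(U,V)\|^2=\|UQ(V)^\top X\|_F^2. \tag{5}
$$

*Step 2: differentiating at $V=0$.* Let $\|U\|_F=\|V\|_F=1$. The functions $s\mapsto c(sV)$ and $h(s):=\ell(U,sV)$ are entire of exponential type at most $2k$. By (5), for real $s$,
$$
\|c(sV)\|\le\xi_1\nu,\qquad\|h(s)\|\le\xi+\xi_1|s| .
$$
Define the bilinear map $b(U,V):=\frac{d}{ds}\ell(U,sV)\big|_{s=0}$. Differentiating the second identity in (5) and applying Bernstein's inequality to $c$ gives
$$
\big|\langle c(0),b(U,V)\rangle+\langle UV^\top X_1,Y\rangle\big|\le2k\xi\xi_1\nu. \tag{6}
$$
Comparing coefficients of $s^2$ in the third identity gives
$$
\Psi(U,V):=\|b(U,V)\|^2-\|UV^\top X_1\|_F^2=-\langle h(0),h''(0)\rangle-\langle UV^\top VX_2,UX_2\rangle .
$$
By Lemma 3,
$$
|\Psi(U,V)|\le\xi(20k^2\xi+8k\xi_1)+\xi^2\le\eta,\qquad\text{where }\eta:=29k\xi\xi_1. \tag{7}
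$$

A symmetric bilinear form on a Euclidean space has the same norm as its quadratic form. We may therefore polarize $\Psi$ in $U$ and then in $V$. For $U,U',V,V'$ of unit Frobenius norm, this yields
$$
\begin{aligned}
\big|&\langle b(U,V),b(U',V')\rangle+\langle b(U,V'),b(U',V)\rangle\\
&-\langle UV^\top X_1,U'V'^\top X_1\rangle-\langle UV'^\top X_1,U'V^\top X_1\rangle\big|\le2\eta .
\end{aligned} \tag{8}
$$

*Step 3: assembling a matrix of arbitrary rank.* Take a singular value decomposition $M_1=\sum_is_iu_iv_i^\top$, so that $\sum_i s_i\le\nu$. With $e_1,e_2$ the basis of $\mathbb R^2$, put
$$
b_a^i:=b(u_ie_a^\top,v_ie_a^\top),\qquad N_i:=u_iv_i^\top X_1 .
$$
Apply (8) with $U=u_ie_1^\top$, $V=v_ie_1^\top$, $U'=u_je_2^\top$ and $V'=v_je_2^\top$. Then $UV'^\top=U'V^\top=0$, so (7) bounds the second inner product in (8) by $\eta$ in absolute value. This is the step that needs two columns. We obtain
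$$
\big|\langle b_1^i,b_2^j\rangle-\langle N_i,N_j\rangle\big|\le3\eta .
$$
Taking $i=j$ and using (7) also gives $\|b_1^i-b_2^i\|^2\le8\eta$.

Let $B_a:=\sum_is_ib_a^i$ and $B:=(B_1+B_2)/2$. Then
$$
\|B\|^2=\langle B_1,B_2\rangle+\tfrac14\|B_1-B_2\|^2\le\|M_1X_1\|_F^2+5\eta\nu^2 .
$$
Combining this with (5) and (6), we get
$$
0\le\|c(0)+B\|^2\le\|M_1X_1-Y\|_F^2-\gamma+(4+145)\,k\xi\xi_1\nu^2 .
$$
Finally, $\|M_1X_1-Y\|_F^2=\mathrm{LS}+\|M_2X_2\|_F^2\le\mathrm{LS}+\xi^2\nu^2$, which proves the claim. ∎

Proposition 2 and Lemma 1 prove Theorem 2(a).

### 2.4 Convergence of the Moment Hierarchy

Write $p\equiv p'$ if $p-p'\in\mathcal I_k$ (entrywise for matrices), and $p\gtrsim p'$ if $p-p'\in\mathcal Q_k+\mathcal I_k$. We use three rules.

1. If $A\in\mathcal Q_i$, then $G^\top AG\in\mathcal Q_{i+2\deg G}$.
2. If $A\in\mathcal Q_i$ and $B\in\mathcal Q_j$, then $A\otimes B\in\mathcal Q_{i+j}$. If their sizes agree, then also $\operatorname{tr}(AB)\in\mathcal Q_{i+j}$.
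3. If $A,I-A\in\mathcal Q_1$ and the polynomial $p$ is nonnegative on $[0,1]$, then $p(A)\in\mathcal Q_{\deg p+1}$.

The first two follow from Definition 1. The third follows from the Markov–Lukács representation $p(x)=xp_1(x)+(1-x)p_2(x)$, where $p_1,p_2$ are sums of squares of degree at most $\deg p$.

To eliminate the unbounded diagonal blocks of $W$, we work with the skew-symmetric matrix
$$
\mathsf K(M):=\begin{bmatrix}0&M\\-M^\top&0\end{bmatrix}=(I_{d_N}\oplus0)\,W-W\,(I_{d_N}\oplus0).
$$
The entries of $S\,\mathsf K(M)\,S$ lie in $\mathcal I_3$.

#### 2.4.1 Changing Coordinates

The relation $S\,\mathsf K(M)\,S\equiv0$ can be carried through a change of coordinates, with a small loss in the trace constraint.

**Lemma 4.** *Let $D\succeq I$ be constant and let $m\ge2$. There is a polynomial matrix $T$ with $T,I-T\in\mathcal Q_m$ such that the entries of $TD\,\mathsf K(M)\,DT$ lie in $\mathcal I_{2m+1}$ and*
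$$
r+\|D\|_F^2/m^2-\operatorname{tr}(I-T)\in\mathcal Q_{m+2}+\mathcal I_1 .
$$

*Proof.* Put $A:=D^{-1}SD^{-1}$. Both $A$ and $I-A=(I-D^{-2})+D^{-1}PD^{-1}$ lie in $\mathcal Q_1$. Let $q$ be the Fejér polynomial of degree $m-1$, defined by
$$
q(\sin^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}.
$$
Then $q(0)=1$, and on $[0,1]$ we have $0\le q\le1$ and $xq(x)\le m^{-2}$. Write $1-q(x)=xh(x)$, so that $h\ge0$ on $[0,1]$.

Set $T:=Ah(A)$. Rule 3 gives $T,I-T\in\mathcal Q_m$. The claim about $\mathsf K(M)$ follows from $TD=h(A)D^{-1}S$.

For the trace, put $H:=D^{-1}h(A)D^{-1}\in\mathcal Q_{m-1}$. Using $S=S^2+SP$ and $SD^{-1}=DA$, we find
$$
\operatorname{tr}T=\operatorname{tr}(SH)=\operatorname{tr}\big(DAh(A)AD\big)+\operatorname{tr}(SPH)=\operatorname{tr}S-\operatorname{tr}\big(DAq(A)D\big)+\operatorname{tr}(SPH).
$$
Therefore
$$
\operatorname{tr}P+\|D\|_F^2/m^2-\operatorname{tr}(I-T)=\operatorname{tr}\big(D(m^{-2}I-Aq(A))D\big)+\operatorname{tr}(SPH).
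$$
The right side lies in $\mathcal Q_{m+2}$ by the three rules, since $SP=SPS+PSP\in\mathcal Q_3$. ∎

#### 2.4.2 Deleting a Coordinate

The next lemma certifies an inequality of Eckart–Young type after one coordinate has been deleted. It is the reason why the smallest singular value of $X$ plays no role.

**Lemma 5.** *Let $T,R\in\mathcal Q_m$ satisfy $T+R=I$. Let $K$ be skew-symmetric with linear entries, and suppose that the entries of $TKT$ lie in $\mathcal I_{2m+1}$. Let $K_0$ be $K$ without its last row and column. Then for $k\ge10m+2$ and every constant skew-symmetric $J$ with $\|J\|\le1$,*
$$
\|K_0\|_F^2-2\langle K_0,J\rangle+2\operatorname{tr}R\gtrsim0 .
$$

*Proof.* Write
$$
R=\begin{bmatrix}R_0&b\\b^\top&a\end{bmatrix},\qquad T=\begin{bmatrix}T_0&-b\\-b^\top&s\end{bmatrix},\qquad K=\begin{bmatrix}K_0&x\\-x^\top&0\end{bmatrix}.
$$
Then $a+s=1$, and $a,s,R_0,T_0\in\mathcal Q_m$. Put
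$$
y:=T_0x,\qquad\beta:=x^\top b,\qquad B:=yb^\top-by^\top,\qquad\omega:=y^\top Jb .
$$
The two upper blocks of $TKT$ give, modulo $\mathcal I_{2m+1}$,
$$
T_0K_0T_0\equiv B,\qquad T_0K_0b\equiv sy-\beta b. \tag{9}
$$

*Step 1: reduction to a scalar polynomial $F$.* Since $I\otimes I-T_0\otimes T_0=R_0\otimes I+T_0\otimes R_0$ and $\langle B,J\rangle=2\omega$,
$$
\|K_0-J\|_F^2\gtrsim\langle K_0-J,T_0(K_0-J)T_0\rangle\equiv\langle K_0,B\rangle-4\omega+\langle J,T_0JT_0\rangle .
$$
Moreover,
$$
\langle J,T_0JT_0\rangle=\|J\|_F^2-2\operatorname{tr}(R_0JJ^\top)+\langle J,R_0JR_0\rangle\gtrsim\|J\|_F^2-2\operatorname{tr}R_0 .
$$
These steps have degree at most $2m+2$. It now suffices to prove
$$
F:=\langle K_0,B\rangle-4\omega+2a\gtrsim0 .
$$
We will certify $sF$ in degree $3m+2$ and $a^4F$ in degree $10m+2$. This is enough, because
$$
F=a^4F+(1+a+a^2+a^3)\,sF .
$$

*Step 2: the product $sF$.* Put $w:=Jb$, so that $b^\top w=0$. By (9),
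$$
F/2\equiv s\,x^\top T_0x-\beta^2-2x^\top T_0w+a .
$$
Let $g$ be the vector $sx-w$ with the entry $\beta$ appended. Expanding $g^\top Tg$ shows that
$$
sF/2\equiv g^\top Tg+(as-b^\top b)+b^\top(I-J^\top J)b+w^\top R_0w .
$$
Here $as-b^\top b$ is the last diagonal entry of $RT=RTR+TRT$. Thus all four terms lie in $\mathcal Q_{3m+2}$.

*Step 3: the product $a^4F$.* Put
$$
G:=aT_0+bb^\top,\qquad H:=aR_0-bb^\top=aI-G .
$$
Clearly $G\in\mathcal Q_{2m}$. Also $H\in\mathcal Q_{2m}$, because it is obtained from $R\otimes R$ by a constant congruence. Indeed, if $e$ is the last basis vector and $u\perp e$, then
$$
2u^\top Hu=(u\otimes e-e\otimes u)^\top(R\otimes R)(u\otimes e-e\otimes u).
$$
The matrices $G$ and $H$ commute, so $aGH=GHG+HGH\in\mathcal Q_{6m}$. Hence
$$
a\big(a^2G\otimes G-G^2\otimes G^2\big)=(aGH)\otimes(aG)+G^2\otimes(aGH)\in\mathcal Q_{10m}. \tag{10}
$$
By (9) and $b^\top K_0b=0$, we have $GK_0G\equiv a^2B+asB=aB$ modulo $\mathcal I_{4m+1}$. Evaluating the quadratic form (10) at $\operatorname{vec}K_0$ therefore gives, in degree $10m+2$,
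$$
a^4\langle K_0,B\rangle\gtrsim a^3\|B\|_F^2 .
$$

It remains to apply Wirtinger's inequality in sum-of-squares form. The matrix $N:=BJ^\top=y(Jb)^\top-b(Jy)^\top$ satisfies $\operatorname{tr}(N^2)=2\omega^2$. Thus
$$
\|B\|_F^2\gtrsim\|N\|_F^2=2\omega^2+\tfrac12\|N-N^\top\|_F^2\gtrsim2\omega^2
$$
in degree $4m+2$. Altogether,
$$
a^4F\gtrsim a^3\big(\|B\|_F^2-4a\omega+2a^2\big)\gtrsim2a^3(\omega-a)^2\gtrsim0 .\qquad∎
$$

*Proof of Theorem 2(b).* Put $\tau:=\sigma_{r+1}$ and $\xi:=\xi_{d_0-1}$. If $\tau=0$, then $\mathrm{OPT}=\mathrm{LS}$ and there is nothing to prove.

The matrix $M_{\rm ls}\Xi$ has singular values $\sigma_i$. Let $C$ be the symmetric matrix that multiplies its $i$-th left singular vector by $\min\{1,\tau/\sigma_i\}$, read as $1$ when $\sigma_i=0$. Define
$$
K_0:=\mathsf K(CM\Xi/\tau),\qquad J:=\mathsf K(CM_{\rm ls}\Xi/\tau).
$$
Then $\|C\|\le1$, $\|J\|\le1$, and $\frac{\tau^2}2\|J\|_F^2=r\tau^2+\sum_{i>r}\sigma_i^2$. By (1),
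$$
f\gtrsim\mathrm{LS}+\|C(M-M_{\rm ls})\Xi\|_F^2=\mathrm{OPT}+\frac{\tau^2}2\big(\|K_0\|_F^2-2\langle K_0,J\rangle+2r\big). \tag{11}
$$

Apply Lemma 4 to
$$
D:=\frac{\sigma_1}{\tau}C\ \oplus\ \operatorname{diag}(\xi_1/\xi,\dots,\xi_{d_0-1}/\xi,\,1)\succeq I,
$$
and let $T$ be the resulting matrix.

The last coordinate must still be scaled by $\rho:=\xi_{d_0}/\xi\in[0,1]$. Let $E:\mathbb R^d\to\mathbb R^{d+1}$ be the isometry that fixes $e_1,\dots,e_{d-1}$ and sends $e_d$ to $\rho e_d+\sqrt{1-\rho^2}\,e_{d+1}$. Put
$$
\hat K:=\frac{\xi}{\sigma_1}ED\,\mathsf K(M)\,DE^\top,\qquad\hat R:=E(I-T)E^\top,\qquad\hat T:=(I-EE^\top)+ETE^\top .
$$
Since $\hat TE=ET$, these matrices satisfy the hypotheses of Lemma 5. Deleting the last row and column of $\hat K$ leaves exactly $K_0$, and $\operatorname{tr}\hat R=\operatorname{tr}(I-T)$. Inequality (11) and Lemmas 5 and 4 now give
$$
f\gtrsim\mathrm{OPT}+\tau^2\big(r-\operatorname{tr}(I-T)\big)\gtrsim\mathrm{OPT}-\tau^2\|D\|_F^2/m^2 .
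$$
Apply any feasible functional $L$, and use $\tau^2\|D\|_F^2\le d_N\sigma_1^2+d_0\kappa^2\tau^2$. ∎

#### 2.4.3 Width One

*Proof of Theorem 2(c).* Let $L$ be feasible in degree $k\ge3$. Pairing $W\otimes W\otimes P$ with the projector onto antisymmetric tensors shows that
$$
\big((\operatorname{tr}W)^2-\operatorname{tr}(W^2)\big)\operatorname{tr}P-2\operatorname{tr}W\operatorname{tr}(WP)+2\operatorname{tr}(W^2P)\in\mathcal Q_3 .
$$
For $r=1$, this polynomial equals $\operatorname{tr}(W^2)-(\operatorname{tr}W)^2$ modulo $\mathcal I_3$. So the positive semidefinite matrix $L(W\otimes W)$ has nonpositive trace on antisymmetric tensors, and hence vanishes on them. Thus $L$ annihilates all $2\times2$ minors of $W$.

Put $\alpha:=\|L(M)X\|_*$. Choose $J\in\mathbb R^{d_N\times n}$ with $\|J\|\le1$ and $\langle L(M)X,J\rangle=\alpha$, and set $N:=MXJ^\top$. By the Cauchy–Binet formula, $(\operatorname{tr}N)^2-\operatorname{tr}(N^2)$ is a linear combination of $2\times2$ minors of $W$. Hence
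$$
\alpha^2\le L\big((\operatorname{tr}N)^2\big)=L\big(\operatorname{tr}(N^2)\big)\le L\big(\|N\|_F^2\big)\le L\big(\|MX\|_F^2\big).
$$
Also $\langle L(M)X,Y\rangle=\langle L(M)X,M_{\rm ls}X\rangle\le\sigma_1\alpha$. Therefore
$$
L(f)\ge\alpha^2-2\sigma_1\alpha+\|Y\|_F^2\ge\|Y\|_F^2-\sigma_1^2=\mathrm{OPT}.\qquad∎
$$

## 3 Conclusion

The exactness of the completely positive reformulation does not pass to the conic hierarchy. From width three on, that hierarchy returns the least-squares value at every level, although its cones converge. The moment hierarchy recovers the training optimum when the width is one or the inputs have corank at most one, and returns the least-squares value in all other cases. Its worst-case degree grows linearly in $\xi_1/\xi_{d_0-1}$.

We have not determined the limit of the conic hierarchy at widths one and two. We also do not know the optimal dependence of the degree in Corollary 2 on the accuracy and the dimensions.

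## References

- K. M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM J. Optim.* 27, 2017.
- L. Bai, J. E. Mitchell, and J.-S. Pang. On conic QPCCs, conic QCQPs and completely positive programs. *Math. Program.* 159, 2016.
- D. Bertsimas, R. Cory-Wright, and J. Pauphilet. A new perspective on low-rank optimization. *Math. Program.* 202, 2023.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- R. Cory-Wright and J. Pauphilet. Compact lifted relaxations for low-rank optimization. arXiv:2603.20228, 2026.
- K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190, 2021.
- A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5, 1975.
- D. Kunisky and X. Yu. The sum-of-squares complexity of linear-algebraic principles. arXiv:2611.05250, 2026.
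- J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.
- M. Nishijima. Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725, 2026.
- M. Nishijima and K. Nakata. Approximation hierarchies for copositive cone over symmetric cone and their comparison. *J. Global Optim.*, 2024. arXiv:2211.12753.
- M. Palomba, L. Slot, L. F. Vargas, and M. Mastrolilli. Computational complexity of sum-of-squares bounds for copositive programs. arXiv:2501.03698, 2025.
- P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, Caltech, 2000.
- V. Powers and C. Scheiderer. The moment problem for non-compact semialgebraic sets. *Adv. Geom.* 1, 2001.
- K. Prakhya and A. Yurtsever. Exact convex reformulations of linear neural networks via completely positive lifting. arXiv:2605.17692, 2026.
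- K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.* 289, 1991.
- G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity* 12, 1996.
- E. A. Yıldırım. An alternative perspective on copositive and convex relaxations of nonconvex quadratic programs. arXiv:2006.00301, 2020.
- L. F. Zuluaga, J. Vera, and J. Peña. LMI approximations for cones of positive semidefinite forms. *SIAM J. Optim.* 16, 2006.
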